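\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbf{E}}
\newcommand{\complex}{\mathbb{C}}

\begin{document}

\title{Elementary Proofs for Modal Analysis\\ with Compressive Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural Health Monitoring (SHM) systems estimate the mode shapes of a structure from vibration data, and wireless systems must do so from few measurements.
Park, Wakin, and Gilbert proved that the Singular Value Decomposition (SVD) of the data matrix accomplishes this under uniform time sampling, under random time sampling, and after compression by a random matrix.
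Their analysis relies on relative perturbation theory, a matrix Chernoff bound derived from Lieb's concavity theorem, and a theorem on sketched SVDs.
In this paper, we give short, self-contained proofs of all three guarantees, with the same error bounds and slightly weaker hypotheses.
The mode shape error is read directly from a single eigenvalue equation.
Random sampling is handled by a change of basis in which matrix exponentials can be compared entry by entry, so that neither Lieb's theorem nor the general Golden--Thompson inequality is needed.
\end{abstract}

\section{Introduction}

\subsection{Modal analysis in wireless SHM systems}

A freely vibrating building or bridge moves in a superposition of spatial patterns, each oscillating at its own frequency.
These patterns are called mode shapes.
Because damage alters them, an SHM system estimates them repeatedly from sensors mounted on the structure.
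When the sensors run on batteries, it is important to know how long they must record, how fast they must sample, and how much they must transmit.

Park, Wakin, and Gilbert~\cite{PWG} answered these questions for an undamped structure and a particularly simple estimator.
One arranges the measurements in a matrix, with one row per sensor, and returns its left singular vectors.
The vibration signals are never reconstructed.
The main theorem of~\cite{PWG} bounds the error in every mode shape under uniform time sampling.
Two companion theorems treat random sampling times and compression by a random matrix.

\subsection{The existing analysis}

The proofs in~\cite{PWG} have two stages.
The first shows that the sampled complex exponentials are nearly orthogonal.
For random sampling, this stage invokes the matrix Chernoff bound of Tropp~\cite{Tropp}, whose proof rests on Lieb's concavity theorem.
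The second stage converts near orthogonality into an error bound.
It writes the data covariance as $H+\delta H$, computes $\|H^{-1/2}\,\delta H\,H^{-1/2}\|_2$, and applies an eigenvector theorem of Mathias and Veseli\'c~\cite{MV} along with an eigenvalue lemma of Barlow and Demmel~\cite{BD}.
The details of this stage, and the main step for compressed data, are taken from~\cite{GPW}.
Much of the work is therefore done by general theorems that are proved elsewhere.

\subsection{Contributions}

We prove all three theorems without invoking any of these results.
There are two simplifications.

First, we follow one singular vector at a time.
In modal coordinates it satisfies an equation $\Gamma Gx=\lambda y$, where $\Gamma$ is diagonal and $G$ is close to the identity.
The individual rows of this equation express the error in terms of $(G-I)x$, and its inner product with $y$ bounds the size of $x$.
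This replaces the whole second stage (Lemma~\ref{lem:vector}).
No matrix is inverted and no matrix square root is taken, so unexcited modes and rank-deficient data are covered by the same argument.

Second, we use the fact that each random sample contributes a matrix of rank one.
In a suitable basis, adding a sample changes one diagonal entry of a matrix whose off-diagonal entries are nonnegative.
The effect on the matrix exponential can then be seen from its power series (Lemma~\ref{lem:trace}).
What remains is Chernoff's calculation for coin tosses, and it yields exactly the exponents of~\cite{PWG}.

We keep the two-stage outline of~\cite{PWG} and its row-sum estimate, which we carry out once for both sampling schemes (Lemma~\ref{lem:average}).
The complete proof for uniform sampling occupies the first two subsections of the Appendix.

\section{Background}

\subsection{Multiple-degree-of-freedom system}

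We adopt the model of~\cite{PWG}, writing vectors and matrices without braces or brackets.
An undamped structure in free vibration is observed by $N\ge2$ sensors, and its analytic displacement signal is
\begin{equation*}
v(t)=\sum_{n=1}^N A_n e^{i\omega_nt}\psi_n .
\end{equation*}
The mode shapes $\psi_1,\dots,\psi_N\in\complex^N$ are orthonormal and the amplitudes $A_n$ are complex.
The modal frequencies are real and satisfy
\begin{equation*}
0<\delta_{\min}\le|\omega_l-\omega_n|\le\delta_{\max}\qquad(l\ne n).
\end{equation*}
Throughout, logarithms are natural and
\begin{equation*}
L:=\log\lfloor N/2\rfloor+1 .
\end{equation*}

\subsection{Facts from linear algebra}

We write $^*$ for the conjugate transpose and $\|\cdot\|_2$ for the Euclidean and spectral norms.
For Hermitian matrices, $X\preceq X'$ means that $X'-X$ is positive semidefinite.
Beyond the spectral theorem and the SVD, we use two textbook facts about Hermitian matrices.
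If $X\preceq X'$, then the $n$th largest eigenvalue of $X$ is at most that of $X'$ (the min-max principle).
Also, $\|X\|_2\le\max_l\sum_n|X_{ln}|$ (Gershgorin's theorem).

\section{Problem Formulation}

\subsection{The data matrix and its SVD}

Sampling at times $t_1,\dots,t_M$ produces the $N\times M$ matrix $V=[v(t_1),\dots,v(t_M)]$.
Let $\Psi=[\psi_1,\dots,\psi_N]$, let $\Gamma=\sqrt M\diag(A_1,\dots,A_N)$, and let $s(t)$ be the column vector with entries $e^{i\omega_nt}$.
Then
\begin{equation}
VV^*=\Psi\Gamma G\Gamma^*\Psi^*,\quad
G:=\frac1M\sum_{m=1}^M s(t_m)s(t_m)^* .
\label{eq:gram}
\end{equation}
The estimates $\hat\psi_1,\dots,\hat\psi_N$ are the left singular vectors of $V$.
By this we mean any orthonormal eigenbasis of $VV^*$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2$.
If $G$ were the identity, the mode shapes would themselves be eigenvectors.

\subsection{Measuring the error}

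The SVD orders its output by energy and leaves the phase of each vector free.
Two conventions, both implicit in~\cite{PWG}, are thus needed before $\hat\psi_n$ can be compared with $\psi_n$.
We number the modes so that $|A_1|\ge\dots\ge|A_N|$, and we align phases by using the distance
\begin{equation*}
d(x,y):=\min_{|z|=1}\|x-zy\|_2=\sqrt{2-2|x^*y|}
\end{equation*}
between unit vectors.
This distance obeys the triangle inequality and never exceeds $\sqrt2$.
When the phase is chosen so that $\psi_n^*\hat\psi_n\ge0$, we have $d(\psi_n,\hat\psi_n)=\|\psi_n-\hat\psi_n\|_2$.

For a list $a=(a_1,\dots,a_N)$ of nonnegative numbers and $0<\epsilon<1$, define
\begin{equation*}
\err_n(a,\epsilon):=\frac{\epsilon\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}\,
\max_{l\ne n}\frac{\sqrt2\,a_la_n}{\displaystyle\min_{c\in[-1,1]}|a_l^2-a_n^2(1+c\epsilon)|},
\end{equation*}
with the value $+\infty$ if a denominator vanishes.
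Multiplying $a$ by a positive constant does not change this quantity.
For the list $|A|:=(|A_1|,\dots,|A_N|)$, the maximum is the factor called $\mathrm{sep}_n(\epsilon)$ in~\cite{PWG}.

\subsection{Related techniques}

The bound $\err_n$ was obtained in~\cite{GPW} by combining~\cite{MV} and~\cite{BD}.
For positive definite matrices, the inequality in Lemma~\ref{lem:vector} is therefore due to those authors.
Our direct proof follows the familiar principle of dividing a residual by a spectral gap, which underlies the $\sin\theta$ theorem of Davis and Kahan~\cite{DK} and its relative versions~\cite{MV,Li}.

In~\cite{AW}, Ahlswede and Winter prove a matrix Chernoff bound for identically distributed summands, and it could replace~\cite{Tropp} in the analysis of random sampling.
We follow their method of removing one summand at a time from a trace exponential.
They justify this step by the Golden--Thompson inequality, which is usually proved from the Lie product formula and a trace inequality for matrix powers; see~\cite{FT} for a survey and~\cite{KM} for a recent alternative.
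Lemma~\ref{lem:trace} is the rank-one case of that inequality, and we prove it with neither ingredient.
The reduction to nonnegative off-diagonal entries is borrowed from Katsnelson~\cite{Kat}, who used it for the rank-one case of the Bessis--Moussa--Villani conjecture.
The covering argument that we use for compressed data is standard~\cite{Ver}.

Later work has sharpened the estimates or changed the estimator.
In~\cite{Moitra}, Moitra uses Beurling--Selberg extremal functions to bound the conditioning of Vandermonde matrices with no logarithmic factor.
Such bounds can be inserted into Lemma~\ref{lem:vector}, but they take more work and are not needed for the theorems of~\cite{PWG}.
In~\cite{LYTW}, Li, Yang, Tang, and Wakin recover mode shapes by atomic norm minimization, and their guarantees concern that convex program rather than the SVD.

\section{Main Results}

The following statements contain Theorems~2, 3, and~5 in the arXiv version of~\cite{PWG}.
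After each one we compare its hypotheses with the original ones.
The proofs are collected in the Appendix.

\subsection{Uniform and random sampling times}

\subsubsection{Uniform time sampling}

Let $t_m=(m-1)T_s$, so that the samples span a time $t_{\max}=(M-1)T_s$.

\begin{theorem}
\label{thm:uniform}
Let $0<\epsilon<1$. If
\begin{equation*}
0<T_s\le\frac{\pi}{\delta_{\max}}
\quad\text{and}\quad
t_{\max}\ge\frac{2\pi L}{\epsilon\,\delta_{\min}},
\end{equation*}
then for every $n$,
\begin{equation}
d(\psi_n,\hat\psi_n)\le\min\left\{\sqrt2,\ \err_n(|A|,\epsilon)\right\}.
\label{eq:main}
\end{equation}
\end{theorem}

For the choice $T_s=\pi/\delta_{\max}$ made in~\cite{PWG}, the condition on $t_{\max}$ reads
$M\ge\frac{2L}{\epsilon}\frac{\delta_{\max}}{\delta_{\min}}+1$.
The original statement has $L+0.01$ in place of $L$ and also requires $M\ge N$.
The latter holds automatically, since the proof shows that $G$ is invertible.

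\subsubsection{Random time sampling}

Now let $t_1,\dots,t_M$ be independent and uniformly distributed on $[0,t_{\max}]$.
For $\alpha,\beta\in(0,1)$, write
$D(\alpha\|\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}$.

\begin{theorem}
\label{thm:random}
Let $0<\epsilon,\tau<1$, and set
\begin{equation*}
D_\pm=D\left(\frac{1\pm\epsilon}{N}\,\middle\|\,\frac{1\pm\epsilon/10}{N}\right).
\end{equation*}
If
\begin{equation*}
t_{\max}\ge\frac{40L}{\epsilon\,\delta_{\min}}
\quad\text{and}\quad
M>\frac{\log N+\log(2/\tau)}{\min(D_+,D_-)},
\end{equation*}
then with probability at least $1-\tau$, the bound~\eqref{eq:main} holds for all $n$ simultaneously.
\end{theorem}

The exponents $D_+$ and $D_-$ are the $D_1$ and $D_2$ of~\cite{PWG}.
Once more, $L$ replaces $L+0.01$ and we do not assume $M\ge N$.

\subsection{Compression by a random matrix}

In the third scheme, $V$ is sampled uniformly and the sensors transmit the rows of $Y=V\Phi$.
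The estimates $\tilde\psi_1,\dots,\tilde\psi_N$ are the left singular vectors of $Y$, ordered as before.
The matrix $\Phi$ is subject to the Johnson--Lindenstrauss (JL) condition used in~\cite{PWG}.

\begin{definition}
A random $M\times M'$ matrix $\Phi$ has the \emph{distributional JL property}, with positive rate function $f$, if
\begin{equation*}
\Pr\left[\,\left|\|\Phi^*x\|_2^2-1\right|>\eta\,\right]\le4e^{-M'f(\eta)}
\end{equation*}
for every unit vector $x\in\complex^M$ and every $0<\eta<1$.
\end{definition}

\begin{theorem}
\label{thm:compressed}
Let $V$ be sampled as in Theorem~\ref{thm:uniform}, with rank $k$ and singular values $\sigma=(\sigma_1,\dots,\sigma_N)$.
Let $0<\epsilon',\delta<1$, and let $\Phi$ have the distributional JL property with
\begin{equation*}
M'\ge\frac{2k\log15+\log(4/\delta)}{f(\epsilon'/\sqrt2)} .
\end{equation*}
Then with probability greater than $1-\delta$, for all $n$,
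\begin{equation*}
d(\psi_n,\tilde\psi_n)\le\min\left\{\sqrt2,\ \err_n(|A|,\epsilon)+\err_n(\sigma,\epsilon')\right\}.
\end{equation*}
\end{theorem}

The condition in~\cite{PWG} has the larger number $42/\epsilon'$ in place of $15$.

\appendix

We first show that~\eqref{eq:main} holds whenever $\|G-I\|_2\le\epsilon$.
We then verify a bound of this form for each measurement scheme.

\subsection{Perturbation analysis}

\begin{lemma}
\label{lem:vector}
Let $\Psi$ be unitary with columns $\psi_l$, let $\Gamma$ be diagonal with $a_l:=|\Gamma_{ll}|$ nonincreasing, and let $G$ be Hermitian with $\|G-I\|_2\le\epsilon$, where $0<\epsilon<1$.
If $\hat\psi$ is a unit eigenvector of $\Psi\Gamma G\Gamma^*\Psi^*$ for its $n$th largest eigenvalue $\lambda$, then
$d(\psi_n,\hat\psi)\le\err_n(a,\epsilon)$.
\end{lemma}

\begin{proof}
Since $(1-\epsilon)\Gamma\Gamma^*\preceq\Gamma G\Gamma^*\preceq(1+\epsilon)\Gamma\Gamma^*$, the min-max principle gives $\lambda=a_n^2(1+c\epsilon)$ for some $c\in[-1,1]$.
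We may assume that $\lambda\ne a_l^2$ for all $l\ne n$, as otherwise the claimed bound is infinite.

Put $y=\Psi^*\hat\psi$, $x=\Gamma^*y$, and $r=(G-I)x$.
The eigenvalue equation is $\Gamma Gx=\lambda y$.
Subtracting $\Gamma x=\Gamma\Gamma^*y$ from it gives
\begin{equation*}
\Gamma_{ll}\,r_l=(\lambda-a_l^2)\,y_l .
\end{equation*}
Multiplying it by $y^*$ gives $\lambda=x^*Gx\ge(1-\epsilon)\|x\|_2^2$, so
\begin{equation*}
\|r\|_2^2\le\epsilon^2\|x\|_2^2\le\epsilon^2\,\frac{1+\epsilon}{1-\epsilon}\,a_n^2 .
\end{equation*}
As $y$ is a unit vector,
\begin{align*}
d(\psi_n,\hat\psi)^2&=2-2|y_n|\le2-2|y_n|^2=2\sum_{l\ne n}|y_l|^2\\
&\le2\|r\|_2^2\max_{l\ne n}\frac{a_l^2}{(\lambda-a_l^2)^2}
\le\err_n(a,\epsilon)^2.\qedhere
\end{align*}
\end{proof}

Applied to~\eqref{eq:gram}, where $a=\sqrt M\,|A|$, this lemma and the bound $d\le\sqrt2$ show that $\|G-I\|_2\le\epsilon$ implies~\eqref{eq:main} for all $n$.

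\subsection{Proof of Theorem~\ref{thm:uniform} (uniform sampling)}

We state the row-sum estimate of~\cite{PWG} for a general average over time.

\begin{lemma}
\label{lem:average}
If a real random variable $t$ satisfies $|\E\, e^{i\xi t}|\le C/|\xi|$ for $0<|\xi|\le\delta_{\max}$, then
\begin{equation*}
\|\E\, s(t)s(t)^*-I\|_2\le 2CL/\delta_{\min}.
\end{equation*}
\end{lemma}

\begin{proof}
The matrix has zero diagonal, and its $(l,n)$ entry has modulus at most $C/|\omega_l-\omega_n|$.
The $j$th frequency on either side of $\omega_l$ is at distance at least $j\delta_{\min}$ from it.
Each absolute row sum is thus at most $C/\delta_{\min}$ times a sum of $N-1\le2\lfloor N/2\rfloor$ terms from the list $1,1,\frac12,\frac12,\frac13,\frac13,\dots$.
That sum is at most $2\sum_{j=1}^{\lfloor N/2\rfloor}1/j\le2L$.
\end{proof}

To prove Theorem~\ref{thm:uniform}, let $t$ be uniform on $\{t_1,\dots,t_M\}$, so that $G=\E\,s(t)s(t)^*$.
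For $0<|\xi|\le\delta_{\max}$ we have $|\xi|T_s\le\pi$, and hence $|1-e^{i\xi T_s}|\ge2|\xi|T_s/\pi$.
Summing a geometric series,
\begin{equation*}
|\E\,e^{i\xi t}|=\frac{|1-e^{i\xi MT_s}|}{M|1-e^{i\xi T_s}|}
\le\frac{\pi}{MT_s|\xi|}\le\frac{\pi}{t_{\max}|\xi|}.
\end{equation*}
Lemma~\ref{lem:average} gives $\|G-I\|_2\le2\pi L/(t_{\max}\delta_{\min})\le\epsilon$, and Lemma~\ref{lem:vector} gives~\eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:random} (random sampling)}

The next lemma controls the effect of one sample.

\begin{lemma}
\label{lem:trace}
For a Hermitian matrix $B$, a unit vector $u$, and a real number $\theta$,
\begin{equation*}
\tr e^{B+\theta uu^*}\le\tr e^B+(e^\theta-1)\,u^*e^Bu .
\end{equation*}
\end{lemma}

\begin{proof}
Complete $u$ to an orthonormal basis with eigenvectors $w_j$ of the compression of $B$ to $u^\perp$, choosing their phases so that $u^*Bw_j\ge0$.
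In this basis, $uu^*=\diag(1,0,\dots,0)$ and $B$ is real with nonnegative off-diagonal entries.

For any real $X$ with nonnegative off-diagonal entries, increasing the diagonal of $X$ cannot decrease any entry of $e^X$.
Indeed, $e^X=e^{-c}\sum_{j\ge0}(X+cI)^j/j!$, and $X+cI$ is entrywise nonnegative for large $c$.
Differentiating the trace of the exponential series term by term, we therefore find
\begin{equation*}
\frac{d}{d\theta}\tr e^{B+\theta uu^*}
=u^*e^{B+\theta uu^*}u\le u^*e^{B+\theta I}u=e^\theta u^*e^Bu
\end{equation*}
for $\theta\ge0$, with the inequality reversed for $\theta\le0$.
Hence $\tr e^{B+\theta uu^*}-e^\theta u^*e^Bu$ is largest at $\theta=0$, which is the claim.
\end{proof}

To prove Theorem~\ref{thm:random}, define the independent unit vectors $u_m=s(t_m)/\sqrt N$, and let
\begin{equation*}
W=\sum_{m=1}^Mu_mu_m^*=\frac MN\,G .
\end{equation*}
Integration gives $|\E\,e^{i\xi t_m}|\le2/(t_{\max}|\xi|)$, so by Lemma~\ref{lem:average},
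\begin{equation}
\|N\,\E\,u_mu_m^*-I\|_2\le\frac{4L}{t_{\max}\delta_{\min}}\le\frac\epsilon{10}.
\label{eq:mean}
\end{equation}

We treat both tails together.
Fix a sign, and put
\begin{equation*}
\alpha=\frac{1\pm\epsilon}N,\quad
\beta=\frac{1\pm\epsilon/10}N,\quad
\theta=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)} .
\end{equation*}
Here $\alpha,\beta\in(0,1)$ because $N\ge2$, and $\theta$ has the chosen sign.
In either case~\eqref{eq:mean} implies
$(e^\theta-1)\,\E\,u_mu_m^*\preceq(e^\theta-1)\beta I$.
For any fixed Hermitian $B$, we have $e^B\succeq0$ and $u_m^*e^Bu_m=\tr(e^Bu_mu_m^*)$, so Lemma~\ref{lem:trace} yields
\begin{equation*}
\E\tr e^{B+\theta u_mu_m^*}\le(1-\beta+\beta e^\theta)\tr e^B
=\frac{1-\beta}{1-\alpha}\tr e^B .
\end{equation*}
Applying this for $m=M,\dots,1$, each time conditionally on the earlier samples, we obtain
\begin{equation*}
\E\tr e^{\theta W}\le N\left(\frac{1-\beta}{1-\alpha}\right)^M .
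\end{equation*}
If $G$ has an eigenvalue above $1+\epsilon$ (for the plus sign) or below $1-\epsilon$ (for the minus sign), then $\tr e^{\theta W}\ge e^{\theta M\alpha}$.
By Markov's inequality, this has probability at most
\begin{equation*}
Ne^{-\theta M\alpha}\left(\frac{1-\beta}{1-\alpha}\right)^M
=Ne^{-MD(\alpha\|\beta)}<\frac\tau2 .
\end{equation*}
Thus $\|G-I\|_2\le\epsilon$ with probability at least $1-\tau$, and Lemma~\ref{lem:vector} gives~\eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:compressed} (compression by a random matrix)}

If $k=0$, the asserted bound is $\sqrt2$ and there is nothing to prove.
Otherwise write $V=\sum_{j=1}^k\sigma_j\hat\psi_jq_j^*$, where $Q=[q_1,\dots,q_k]$ has orthonormal columns.
With $\hat\Psi=[\hat\psi_1,\dots,\hat\psi_N]$, $\Sigma=\diag(\sigma)$, and $F=Q^*\Phi\Phi^*Q-I_k$, we have
\begin{equation*}
YY^*=\hat\Psi\,\Sigma
\begin{bmatrix}I_k+F&0\\0&I_{N-k}\end{bmatrix}
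\Sigma\,\hat\Psi^* .
\end{equation*}
If $\|F\|_2\le\epsilon'$, then Lemma~\ref{lem:vector} gives $d(\hat\psi_n,\tilde\psi_n)\le\err_n(\sigma,\epsilon')$.
The result then follows from Theorem~\ref{thm:uniform} and the triangle inequality.

It remains to bound $\|F\|_2$.
Let $\mathcal X$ be a maximal set of unit vectors in $\complex^k\cong\mathbb R^{2k}$ whose pairwise distances exceed $1/7$.
The balls of radius $1/14$ around these points are disjoint, lie in the ball of radius $15/14$ about the origin, and avoid a neighborhood of the origin.
Comparing volumes gives $|\mathcal X|<15^{2k}$.

For unit $x$ we have $x^*Fx=\|\Phi^*Qx\|_2^2-1$.
By the JL property, $|x^*Fx|\le\epsilon'/\sqrt2$ for all $x\in\mathcal X$, except with probability at most
\begin{equation*}
4|\mathcal X|\,e^{-M'f(\epsilon'/\sqrt2)}<\delta .
\end{equation*}
When these inequalities hold, choose a unit vector $w$ with $|w^*Fw|=\|F\|_2$.
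By maximality, some $x\in\mathcal X$ lies within $1/7$ of $w$, and so
\begin{equation*}
\|F\|_2\le|x^*Fx|+2\|w-x\|_2\|F\|_2\le\frac{\epsilon'}{\sqrt2}+\frac27\|F\|_2 .
\end{equation*}
Hence $\|F\|_2\le7\epsilon'/\sqrt{50}<\epsilon'$.\qed

\end{document}
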